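# Group Utility Maximization Without Enumerating All Itemsets

Claude

*Autonomous unpublished manuscript*

Group Utility Maximization (GUM) summarizes an $N\times M$ user-item matrix by $k$ sets of $l$ items, with each user served by the best of these sets. For a nonnegative matrix, Wang, Wang, Long and Miao proved that a greedy algorithm has approximation factor $1-\frac1e$. That algorithm evaluates all $\binom Ml$ itemsets. We show that this enumeration is unnecessary. For every nonnegative matrix and every $l\ge3$, a deterministic algorithm attains the same factor in time $\binom Ml^{\omega/3}\mathrm{poly}(k,N,M)$, provided that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. The recent bound of $9/4$ on the matrix multiplication exponent gives time $\binom Ml^{0.751}\mathrm{poly}(k,N,M)$. A second implementation has exponent of $M$ below $l$ for every fixed $l\ge3$. For $l=2$, no such saving is possible under the Strong Exponential Time Hypothesis (SETH).

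Additional Key Words and Phrases: Group utility maximization, Catalog segmentation, Approximation algorithms, Matrix multiplication

## 1 INTRODUCTION

Wang et al. [16] proposed GUM as a way to describe the preferences of many users by a few short lists of items. Their main guarantee [16, Theorem 4] is that their Greedy algorithm obtains at least $1-\frac1e$ of the optimal utility on a nonnegative matrix. It takes $O(k\binom Ml Nl)$ time.

### 1.1 Motivation

For fixed $l$, no polynomial-time algorithm has a better constant factor unless P = NP (Section 2). What remains to be improved is the term $\binom Ml$, and both acceleration strategies in [16] retain it. We ask whether the factor $1-\frac1e$ can be obtained with a smaller power of $\binom Ml$.

Cut an itemset into three blocks. If an objective is a sum of terms that each depend on two blocks, its maximizer is a heaviest triangle in a graph, and matrix multiplication speeds up the search. The marginal gain used by Greedy does not have this form, since all three blocks together determine whether a user changes group. We therefore optimize a relaxation that sees only pairs of blocks. The following example suggests why this may be enough.

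**Example 1.** Let $k\ge3$, and suppose a user receives utilities $(1,1,1)$ from the three blocks of an optimal itemset. A fractional solution can supply all three pairs of these values without supplying the triple, by putting weight one on each of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. The user then never receives more than 2. However, the user now has three chances to be served, and independent rounding gives expected utility at least $2(1-e^{-3})>1.900$. The target is $3(1-\frac1e)<1.897$. □

We prove that such compensation occurs for all nonnegative utilities and all fractional solutions.

### 1.2 Contributions

Throughout, $\omega\in[2,3)$ is any constant such that $n\times n$ Boolean matrices can be multiplied deterministically in $O(n^\omega)$ operations. The value $2.372$ is valid by [2]. Every value above $9/4$ is valid by the recent preprints [12, 13]. As in [16], arithmetic operations have unit cost. The degrees of the polynomials in our upper bounds are absolute constants.

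1. (Section 3) We prove that a relaxation using only pairs of blocks can be rounded with factor $1-\frac1e$, for nonnegative utilities.
2. (Section 4) We present the deterministic Triangle algorithm. For a nonnegative matrix and $l\ge3$, it has approximation factor $1-\frac1e$ and runs in time
$$\mathrm{poly}(k,l,\log N)\cdot\left(M^{\omega\lfloor l/3\rfloor+(l\bmod 3)}+NM^{\lceil 2l/3\rceil}\right).$$
It can also be implemented in time $\binom Ml^{\omega/3}\mathrm{poly}(k,N,M)$. As $\omega$ approaches $9/4$, the exponent of $M$ for $l=3,6,12$ approaches $2.25,\ 4.5,\ 9$.
3. (Section 5) Under SETH, we show for each fixed $l\ge2$ and $\eta>0$ that the factor $1-\frac1e$ cannot be obtained deterministically in time $M^{2-\eta}\mathrm{poly}(k,N)$. This explains the restriction $l\ge3$.

The improvement is asymptotic. Our dependence on $k$ is a larger polynomial than that of Greedy, and we make no claim about practical speed.

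## 2 RELATED WORK

We compare our result with work on segmentation, submodular maximization, matrix multiplication and rounding.

*Catalog segmentation*, introduced by Kleinberg, Papadimitriou and Raghavan [7], is essentially GUM on a binary matrix. They gave a general greedy scheme, and an approximation scheme for dense instances with fixed $k$. For $k=2$ and $M\le2l$, Dodis, Guruswami and Khanna [3] beat the trivial factor $1/2$. Saket [14] ruled out a polynomial-time approximation scheme for $k=2$ unless NP has randomized subexponential algorithms. Our guarantee needs no condition on density, on $k$, or on $l/M$.

*Submodular maximization* [10] underlies the analysis in [16]. Lazy evaluation [8] and random sampling [9] reduce the work of Greedy, but their cost remains at least linear in the number of itemsets. To our knowledge, no earlier algorithm attains $1-\frac1e$ for general instances with a smaller power of $\binom Ml$.

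The factor itself is optimal unless P = NP. For $l=1$, GUM contains maximum coverage [16], so Feige's theorem [4] applies. For any other fixed $l$, make $l$ copies of every column. This multiplies the optimum by exactly $l$, because keeping one random item from each itemset preserves at least a $1/l$ fraction of the utility in expectation.

*Matrix multiplication* was applied to triangle detection by Itai and Rodeh [5]. Cutting a solution into three blocks is the method of Nešetřil and Poljak [11] for cliques and of Williams [17] for binary constraint optimization. Their objectives are already sums of pairwise terms. Our contribution is to show that a pairwise objective suffices for GUM.

*Relaxation and rounding* supply our other tools. Local marginals are familiar from the Sherali–Adams hierarchy [15]. The loss of $1-\frac1e$ under independent sampling is the usual correlation gap [1]. Theorem 1 shows that the loss from discarding three-way information fits within this same factor. We solve the relaxation by online gradient descent [18].

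## 3 PROBLEM STATEMENT

This section recalls GUM and proves the rounding property used by the algorithm.

### 3.1 Definitions

The input is a matrix $\mathcal D\in\mathbb R_{\ge0}^{N\times M}$ with rows $r_1,\dots,r_N$, together with positive integers $l\le M$ and $k\le\binom Ml$. For a set $X$ of items, let $g(r_i,X)=\sum_{c\in X}r_{ic}$. An *$l$-itemset* is a set of $l$ items.

**Definition 1 (GUM [16]).** Find a collection $\mathbb X$ of $k$ distinct $l$-itemsets, called a *summary*, that maximizes
$$f(\mathbb X)=\sum_{i=1}^N\max_{X\in\mathbb X}g(r_i,X).$$
The optimal value is denoted by $f^*$. □

Let $\mathcal P=\{12,13,23\}$ be the set of pairs of coordinates. For $z\in\mathbb R_{\ge0}^3$ and $p\in\mathcal P$, let $z_p\in\mathbb R_{\ge 0}^2$ be the restriction of $z$ to $p$. All measures below are nonnegative and finitely supported. Table 1 gives the remaining notation.

Table 1. Notation.

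| Symbol | Meaning |
|---|---|
| $\alpha,\ \lambda$ | $1-\frac1e,\ \ 1-\frac2e$ |
| $s(z)$ | $z_1+z_2+z_3$ |
| $m(u)$ | $(u_1+u_2)/2$ |
| $q(u)$ | $(u_1^2+u_2^2)/2+2u_1u_2$ |
| $m_E(z),\ q_E(z)$ | $\sum_{p\in E}m(z_p),\ \ \sum_{p\in E}q(z_p)$, for $E\subseteq\mathcal P$ |
| $\mu_p(u)$ | the pair marginal $\mu\{z:z_p=u\}$ of a measure $\mu$ |
| $\psi(a)$ | $1-(1-a/k)^k$, for $0\le a\le k$ |

The functions $m$ and $q$ are chosen so that $m_{\mathcal P}=s$ and $q_{\mathcal P}=s^2$.

### 3.2 Properties

We begin with two elementary lemmas.

**Lemma 1.** *For every $E\subseteq\mathcal P$, the following hold on $\mathbb R_{\ge0}^3$:*

- *(i) $m_E^2\le q_E$;*
- *(ii) $m_E\le s$ and $q_E\le\min\{s^2,\ \frac32s\,m_E,\ (\frac12+\frac{|E|}4)s^2\}$.*

Proof. (i) Equality holds for $|E|\in\{0,3\}$, and the case $|E|=1$ follows by expanding $m(u)^2$. For $|E|=2$, take $E=\{12,13\}$ by symmetry. Then
$$m_E^2=z_1^2+z_1(z_2+z_3)+\frac{(z_2+z_3)^2}4\le z_1^2+2z_1(z_2+z_3)+\frac{z_2^2+z_3^2}2=q_E.$$

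(ii) Nonnegativity gives $m_E\le s$ and $q_E\le s^2$. For $u=z_p$,
$$q(u)=\tfrac12(u_1+u_2)^2+u_1u_2\le\tfrac34(u_1+u_2)^2\le\tfrac32s(z)m(u).$$
Summing over $p\in E$ gives $q_E\le\frac32s\,m_E$. The same display gives $q_E\le\frac34s^2$ when $|E|=1$. For $|E|\ge2$, the last bound in (ii) follows from $q_E\le s^2$. □

**Lemma 2.** *Suppose $0\le b\le a\le\min\{3,k\}$ and $v\le\min\{a,\ \frac32b,\ \frac a2+\frac34\}$. Then*
$$G:=\alpha b+\lambda(v-b^2)\le\Big(1-\frac1{100k}\Big)\psi(a).$$

Proof. We first show that $G\le1-e^{-a}$. Let $a_0=\alpha/(2\lambda)\approx1.196$. The function $\alpha b-\lambda b^2$ increases up to $b=a_0$, where it attains its maximum $\alpha^2/(4\lambda)$.

Case 1 ($a\le a_0$): Here $G\le\alpha a+\lambda(a-a^2)$. Define
$$\chi(a)=1-e^{-a}-\alpha a-\lambda(a-a^2).$$
Then $\chi(0)=\chi(1)=\chi'(1)=0$ and $\chi'''(a)=e^{-a}$. The Hermite interpolation remainder gives
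$$1-e^{-a}-G\ge\chi(a)=\tfrac16e^{-\xi}a(a-1)^2\ge0\tag{1}$$
for some $\xi\in[0,\max\{1,a\}]$.

In each remaining case, we bound $G$ by an affine function of $a$. Since $1-e^{-a}$ is concave, it suffices to compare the two at the endpoints.

Case 2 ($a_0\le a\le\frac32$): We have $G\le\frac{\alpha^2}{4\lambda}+\lambda a$. At $a_0$, this equals the bound of Case 1. At $\frac32$, it is less than $0.775$, while $1-e^{-3/2}>0.776$.

Case 3 ($\frac32\le a\le\frac52$): We have $G\le\frac{\alpha^2}{4\lambda}+\lambda(\frac a2+\frac34)$. At $\frac32$, this equals the bound of Case 2. At $\frac52$, it is less than $0.907$, while $1-e^{-5/2}>0.917$.

Case 4 ($\frac52\le a\le3$): Note that $\alpha-3\lambda<0<\frac23\alpha-\lambda$. Using $b^2\ge3b-\frac94$, then $b\ge\frac23v$, and then $v\le\frac a2+\frac34$, we obtain
$$G\le(\alpha-3\lambda)b+\lambda v+\tfrac94\lambda\le\big(\tfrac23\alpha-\lambda\big)\big(\tfrac a2+\tfrac34\big)+\tfrac94\lambda.$$
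At $\frac52$, this is less than $0.909$. At $3$, it equals $\frac32\alpha<0.949$, while $1-e^{-3}>0.950$.

We now pass to $\psi$. Since $(1-a/k)^k\le e^{-a-a^2/(2k)}$ and $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\psi(a)-(1-e^{-a})\ge\frac{e^{-a}\min\{a,1\}^2}{4k}.$$
If $1\le a\le3$, this gives $\psi(a)-G\ge\frac1{4e^3k}\ge\frac{\psi(a)}{100k}$. If $a\le1$, we also use (1) and $\psi(a)\le a$:
$$\psi(a)-G\ge\frac{a(1-a)^2}{6e}+\frac{a^2}{4ek}\ge\frac{a\big((1-a)^2+a\big)}{6ek}\ge\frac a{8ek}\ge\frac{\psi(a)}{100k}.\qquad\square$$

The next theorem concerns one user. The measure $\mu$ describes the block utilities that a fractional summary offers, and $\nu$ describes those that the user claims. Offers and claims are matched only on pairs of blocks.

**Theorem 1 (Pairwise rounding).** *Let $\mu$ and $\nu$ be measures on $\mathbb R_{\ge0}^3$ of total mass $k$ and $1$, respectively. Draw $Z_1,\dots,Z_k$ independently from $\mu/k$. Then*
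$$\alpha\sum_{p\in\mathcal P}\sum_u m(u)\min\{\mu_p(u),\nu_p(u)\}\le\Big(1-\frac1{100k}\Big)\,\mathbb E\max_j s(Z_j).$$

Proof. We use the following labeling operation twice. Let $\rho$ be a measure on $\mathbb R_{\ge0}^3$, and let $\sigma_p\le\rho_p$ be a measure on pairs for each $p$. Give each point $z$ in the support of $\rho$ a random label $E\subseteq\mathcal P$, including each $p$ independently with probability $\sigma_p(z_p)/\rho_p(z_p)$. This defines a measure $\hat\rho$ on labeled points $(z,E)$. Its $z$-marginal is $\rho$, and
$$\hat\rho\{(z,E):p\in E,\ z_p=u\}=\sigma_p(u).\tag{2}$$
In particular, $\int m_E\,d\hat\rho$ and $\int q_E\,d\hat\rho$ depend only on the three measures $\sigma_p$.

First label $\mu$ using $\sigma_p=\min\{\mu_p,\nu_p\}$. Delete the points with $E=\emptyset$ or $s(z)=0$, and call the remaining measure $\pi$. The deleted points have $m_E=0$, and each $\sigma_p$ has mass at most one. Therefore
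$$\int m_E\,d\pi=\sum_{p,u}m(u)\min\{\mu_p(u),\nu_p(u)\},\qquad\int|E|\,d\pi\le3.\tag{3}$$

Next, let $S$ be any set of labeled points, and define
$$\sigma^S_p(u)=\pi\{(z,E)\in S:p\in E,\ z_p=u\}.$$
Since $\sigma_p^S\le\nu_p$, we can label $\nu$ using these measures. The result is a probability measure $\hat\nu$. By (2), Cauchy–Schwarz and Lemma 1(i),
$$\Big(\int_Sm_E\,d\pi\Big)^2=\Big(\int m_E\,d\hat\nu\Big)^2\le\int q_E\,d\hat\nu=\int_Sq_E\,d\pi.\tag{4}$$

For $\tau\ge0$, define
$$a(\tau)=\pi\{s>\tau\},\qquad b(\tau)=\int_{s>\tau}\frac{m_E}s\,d\pi,\qquad v(\tau)=\int_{s>\tau}\frac{q_E}{s^2}\,d\pi.$$
Then $\int_0^\infty b\,d\tau=\int m_E\,d\pi$. We use primes for the values at a second labeled point, and note that
$$\frac{\min\{s,s'\}}{ss'}=\int_{\max\{s,s'\}}^\infty\frac{dt}{t^2}.$$
Applying (4) to the sets $\{s\le t\}$ gives
$$\begin{aligned}
\int_0^\infty b^2\,d\tau&=\iint m_E\,m'_{E'}\frac{\min\{s,s'\}}{ss'}\,d\pi\,d\pi
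=\int_0^\infty\Big(\int_{s\le t}m_E\,d\pi\Big)^2\frac{dt}{t^2}\\
&\le\int_0^\infty\Big(\int_{s\le t}q_E\,d\pi\Big)\frac{dt}{t^2}
=\int\frac{q_E}s\,d\pi=\int_0^\infty v\,d\tau.
\end{aligned}\tag{5}$$

For each $\tau$, we have $a(\tau)\le\mu\{s>\tau\}\le k$. All labels under $\pi$ are nonempty, so (3) gives $a(\tau)\le3$. Lemma 1(ii) and (3) give $b\le a$ and $v\le\min\{a,\frac32b,\frac a2+\frac34\}$. Thus Lemma 2 applies at every $\tau$. Together with (5), it yields
$$\alpha\int m_E\,d\pi\le\int_0^\infty\big(\alpha b+\lambda(v-b^2)\big)\,d\tau\le\Big(1-\frac1{100k}\Big)\int_0^\infty\psi(a(\tau))\,d\tau.$$
Since $\psi$ is nondecreasing, the last integral is at most
$$\int_0^\infty\psi(\mu\{s>\tau\})\,d\tau=\mathbb E\max_js(Z_j).$$
The theorem now follows from (3). □

## 4 TRIANGLE ALGORITHM

We first describe the algorithm. Section 4.1 proves its approximation factor, and Section 4.2 gives two implementations.

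Let $F=\max_X\sum_ig(r_i,X)$, where $X$ ranges over the $l$-itemsets. This is the total of the $l$ largest column sums, and $F\le f^*$. If $F=0$, every summary is optimal, so assume $F>0$. Set
$$\epsilon=\frac1{500k},\qquad\Gamma=\{0\}\cup\big\{F(1-\epsilon)^j:0\le j\le\lceil\epsilon^{-1}\ln(3N/\epsilon)\rceil\big\},$$
$$R=|\Gamma|,\qquad L=k^2/\epsilon,\qquad T=LR^2/\epsilon.$$
The numbers $R$, $L$ and $T$ are integers bounded by $\mathrm{poly}(k,\log N)$.

A *triple* $x=(B_1,B_2,B_3)$ consists of three disjoint sets of items, called *blocks*, whose union $X(x)$ is an $l$-itemset. We work with a family $\mathcal T$ of triples such that every $l$-itemset equals $X(x)$ for some $x\in\mathcal T$. The family is specified in Section 4.2 and is never listed explicitly.

Let $z^i(x)\in\Gamma^3$ be obtained by rounding each $g(r_i,B_j)$ down to $\Gamma$. Every block utility lies in $[0,F]$, and the least positive element of $\Gamma$ is at most $\epsilon F/(3N)$. Hence
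$$(1-\epsilon)g(r_i,X(x))-\epsilon F/N\le s(z^i(x))\le g(r_i,X(x)).\tag{6}$$

A *cell* is a tuple $(i,p,u)$, where $i$ is a user, $p\in\mathcal P$ and $u\in\Gamma^2$. A triple $x$ *hits* this cell if $z^i(x)_p=u$. By (6),
$$\sum_{(i,p,u)\text{ hit by }x}m(u)=\sum_is(z^i(x))\le F.\tag{7}$$
Each cell has an integer counter $d_{i,p,u}\in[0,L]$. The counters define the weight
$$w(x)=\sum_{(i,p,u)\text{ hit by }x}\Big(1-\frac{d_{i,p,u}}L\Big)m(u).$$

**Algorithm 1: Triangle algorithm**

**Input:** A nonnegative matrix $\mathcal D$ and integers $k,l$.
**Output:** A summary $\mathbb X$.

1. Set all counters to zero.
2. For $t=1,\dots,T$:
   - **Triangle Step.** Find $x_t\in\mathcal T$ with $w(x_t)\ge\max_{x\in\mathcal T}w(x)-\epsilon F/k$.
   - **User Step.** For each user $i$, find $\zeta^{i,t}\in\Gamma^3$ that maximizes $\sum_pd_{i,p,\zeta_p}\,m(\zeta_p)$ over $\zeta\in\Gamma^3$.
   - **Counter Step.** For each cell $(i,p,u)$, add $k$ to its counter if $x_t$ hits it, and subtract 1 if $\zeta_p^{i,t}=u$. Then clip the result to $[0,L]$.
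3. Consider $k$ independent uniform draws from the list $X(x_1),\dots,X(x_T)$. Fix the draws one at a time, each time maximizing the conditional expectation of $f$.
4. Replace repeated itemsets by arbitrary unused ones, and return the result.

### 4.1 Approximation Factor

For each user $i$, let $\mu^i$ be $k$ times the empirical distribution of $z^i(x_1),\dots,z^i(x_T)$. Let $\bar\nu^i$ be the empirical distribution of $\zeta^{i,1},\dots,\zeta^{i,T}$, and let $U$ be the uniform distribution on $\Gamma^3$. Define
$$\nu^i=\frac{\bar\nu^i+\epsilon U}{1+\epsilon},\qquad W=\sum_{i,p,u}m(u)\min\{\mu_p^i(u),\nu_p^i(u)\}.$$

**Lemma 3.** $W\ge(1-5\epsilon)f^*$.

Proof. For a cell $(i,p,u)$, let $d_t$ be its counter at the start of round $t$. Put
$$A_t=k\cdot\mathbf 1[x_t\text{ hits the cell}],\qquad C_t=\mathbf 1[\zeta_p^{i,t}=u],$$
and let $H_t(h)=(1-h)A_t+hC_t$. The cell is suppressed in this notation. We bound the average of
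$$\Lambda_t=\sum_{i,p,u}m(u)H_t(d_t/L)$$
from both sides.

*Lower bound.* Let $x_1^*,\dots,x_k^*\in\mathcal T$ represent an optimal summary. Let $j(i)$ index the best itemset of user $i$, and write $y^i=z^i(x^*_{j(i)})$. The terms of $\Lambda_t$ involving $A_t$ sum to
$$k\,w(x_t)\ge\sum_{j=1}^kw(x_j^*)-\epsilon F\ge\sum_{i,p}\Big(1-\frac{d_{i,p,y_p^i}}L\Big)m(y_p^i)-\epsilon F.$$
The second inequality discards nonnegative terms. By the User Step, the terms involving $C_t$ sum to at least $\sum_{i,p}(d_{i,p,y_p^i}/L)\,m(y_p^i)$. Adding the two bounds and using (6) gives
$$\Lambda_t\ge\sum_is(y^i)-\epsilon F\ge(1-3\epsilon)f^*.\tag{8}$$

*Upper bound.* Fix a cell. Call round $t$ *idle* if $d_t=A_t=0$, and *active* otherwise. An idle round leaves the counter unchanged and has $H_t(d_t/L)=0$.

Let $\gamma_t=A_t-C_t$ and $h\in\{0,1\}$. Clipping does not increase the distance to $hL$, so $(d_{t+1}-hL)^2\le(d_t-hL+\gamma_t)^2$. Rearranging,
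$$H_t(d_t/L)-H_t(h)=\Big(h-\frac{d_t}L\Big)\gamma_t\le\frac{(d_t-hL)^2-(d_{t+1}-hL)^2+\gamma_t^2}{2L}.\tag{9}$$

The rounds with $A_t=k$ contribute at most $k\sum_tA_t$ to the sum of the $\gamma_t^2$. Every other active round with $\gamma_t\ne0$ has $\gamma_t=-1$ and decreases the counter by one. The counter starts at zero and rises by at most $\sum_tA_t$ in total, so there are at most $\sum_tA_t$ such rounds. Consequently,
$$\sum_{t\text{ active}}\gamma_t^2\le2k\sum_tA_t.$$

Sum (9) over the active rounds. The squared distances telescope, and $H_t(h)\ge0$ in the idle rounds. The averages of $A_t$ and $C_t$ are $\mu_p^i(u)$ and $\bar\nu_p^i(u)$. Taking the better of $h=0$ and $h=1$, we obtain
$$\frac1T\sum_tH_t(d_t/L)\le\min\Big\{\mu_p^i(u),\ \bar\nu_p^i(u)+\frac L{2T}\Big\}+\frac kL\mu_p^i(u).$$
Since $L/(2T)\le\epsilon/R^2$, the minimum is at most $(1+\epsilon)\min\{\mu_p^i(u),\nu_p^i(u)\}$. By (7), $\sum_{i,p,u}m(u)\mu_p^i(u)\le kF$. Multiplying by $m(u)$ and summing over the cells therefore gives
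$$\frac1T\sum_t\Lambda_t\le(1+\epsilon)W+\frac{k^2F}L\le(1+\epsilon)W+\epsilon f^*.$$
With (8), this yields $W\ge\frac{1-4\epsilon}{1+\epsilon}f^*\ge(1-5\epsilon)f^*$. □

**Theorem 2.** *On every nonnegative matrix, Algorithm 1 returns a summary with $f(\mathbb X)\ge(1-\frac1e)f^*$.*

Proof. Let $\mathbb Y$ consist of the $k$ random draws in Step 3. For each user $i$, the rounded block utilities of the drawn triples are independent samples from $\mu^i/k$. Apply Theorem 1 to $(\mu^i,\nu^i)$, use the upper bound in (6), and sum over the users. Since $5\epsilon=1/(100k)$, Lemma 3 gives
$$(1-5\epsilon)\,\mathbb Ef(\mathbb Y)\ge\alpha W\ge\alpha(1-5\epsilon)f^*.$$
Hence $\mathbb Ef(\mathbb Y)\ge\alpha f^*$. Step 3 never decreases the conditional expectation, and Step 4 never decreases $f$. □

### 4.2 Implementation

Only the Triangle Step searches over itemsets. The weight $w$ is a sum of terms on pairs of blocks, so the method of [11, 17] applies to it.

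**Theorem 3.** *For $l\ge3$, Algorithm 1 has deterministic implementations with the following running times:*

- *(i)* $\mathrm{poly}(k,l,\log N)\cdot\big(M^{\omega\lfloor l/3\rfloor+(l\bmod3)}+NM^{\lceil2l/3\rceil}\big)$;
- *(ii)* $\binom Ml^{\omega/3}\mathrm{poly}(k,N,M)$.

Proof. Computing $F$ takes $O(NM)$ time. The User and Counter Steps take $O(N(R^3+l))$ time per round. In Step 3, suppose that $j$ draws remain. The probability that none of them gives user $i$ more than $\tau$ is the $j$th power of the fraction of list entries with utility at most $\tau$. Each conditional expectation can thus be computed by sorting each user's $T$ values. All work outside the Triangle Steps takes $O(NM)+N\,\mathrm{poly}(k,l,\log N)$ time.

Now let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be families of blocks of sizes $l_1,l_2,l_3$, with $l_1+l_2+l_3=l$. Form a tripartite graph on these families, joining two blocks in different parts when they are disjoint. Give an edge between the two parts in $p$ the weight
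$$\sum_i\Big(1-\frac{d_{i,p,u^i}}L\Big)m(u^i),$$
where $u^i$ is the pair of rounded utilities of its endpoints for user $i$. This weight lies in $[0,F]$ and takes $O(N(l+R))$ time to compute. The triangles are exactly the triples in $\mathcal B_1\times\mathcal B_2\times\mathcal B_3$, and the total weight of a triangle $x$ is $w(x)$.

Round each edge weight down to a multiple of $\epsilon F/(3k)$. This changes a triangle's weight by at most $\epsilon F/k$ and leaves $O(k^2)$ possible edge weights. For each of the $O(k^6)$ ways to prescribe a weight for each $p$, keep only the edges of the prescribed weights and search for a triangle. If the parts have size at most $n$, one Boolean matrix product and a scan find a triangle, if there is one, in $O(n^\omega)$ time. We thereby find a triangle of maximum rounded weight.

(i) Choose $l_j\in\{\lfloor l/3\rfloor,\lceil l/3\rceil\}$ with sum $l$. Let $\mathcal B_j$ contain all $l_j$-itemsets, and let $\mathcal T$ be the set of triangles. There are $O(M^{\lceil2l/3\rceil})$ edges to weigh. Splitting the parts into pieces of size at most $M^{\lfloor l/3\rfloor}$ reduces each triangle search to at most $M^{l\bmod3}$ searches, each of cost $O(M^{\omega\lfloor l/3\rfloor})$. Summing over the weight choices and the $T$ rounds proves (i).

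(ii) Put $M_1=M_2=\lfloor M/3\rfloor$ and $M_3=M-2M_1$. Set
$$l_1=\Big\lfloor\frac{lM_1}M\Big\rfloor,\qquad l_2=\Big\lfloor\frac{(l-l_1)M_2}{M-M_1}\Big\rfloor,\qquad l_3=l-l_1-l_2.$$
Arrange the items on a cycle. A *frame* is a partition $(I_1,I_2,I_3)$ of the items in which $I_1$ is an interval of length $M_1$, and $I_2$ is an interval of length $M_2$ in the cyclic order of the remaining items. There are at most $M^2$ frames. For each frame, let $\mathcal B_j$ contain the $l_j$-subsets of $I_j$. Let $\mathcal T$ contain the triples from all frames.

We check that $\mathcal T$ represents every $l$-itemset $X$. As $I_1$ moves around the cycle, $|X\cap I_1|$ changes by at most one per step and has average $lM_1/M$. It therefore takes the value $l_1$. The same argument on the remaining cycle gives an interval $I_2$ with $|X\cap I_2|=l_2$.

Let $n_j=\binom{M_j}{l_j}$. Distinct triples in one frame have distinct unions, so $n_1n_2n_3\le\binom Ml$. Also, $l_j=l/3+O(1)$ and $M_j-l_j=(M-l)/3+O(1)$. Changing either of these two quantities by one changes the binomial coefficient by a factor of $O(M)$. Hence the $n_j$ are within a factor $M^{O(1)}$ of one another, and
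$$\max_jn_j\le M^{O(1)}\binom Ml^{1/3}.$$
We search every frame and keep a triple of maximum rounded weight. Since $\omega\ge2$, both the edge weights and the searches fit within bound (ii). □

Table 2 compares the guarantees.

Table 2. Algorithms for nonnegative matrices and $l\ge3$.

| Algorithm | Factor | Running time |
|---|---|---|
| Greedy [16] | $1-\frac1e$ | $O(k\binom MlNl)$ |
| Stochastic-Greedy [9, 16] | $1-\frac1e-\eta$, in expectation | $O(\log(1/\eta)\binom MlNl)$ |
| Triangle (i) | $1-\frac1e$ | $\mathrm{poly}(k,l,\log N)\,(M^{\omega\lfloor l/3\rfloor+(l\bmod3)}+NM^{\lceil2l/3\rceil})$ |
| Triangle (ii) | $1-\frac1e$ | $\binom Ml^{\omega/3}\mathrm{poly}(k,N,M)$ |

## 5 LOWER BOUND

We now show why the saving begins at $l=3$. We use the following consequence of a theorem of Karthik and Manurangsi [6, Theorem 1.6 and Section 6]. Assume SETH, and fix constants $\eta>0$ and $\beta>1$. Given subsets $S_1,\dots,S_n$ of a universe of size $d=n^{o(1)}$ and an integer $t\in[1,d]$, no $O(n^{2-\eta})$-time algorithm distinguishes between these cases:

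- (Yes) $|S_h\cap S_{h'}|\ge t$ for some $h\ne h'$.
- (No) $|S_h\cap S_{h'}|\le t/\beta$ for all $h\ne h'$.

**Theorem 4.** *Assume SETH, and fix $l\ge2$ and $\eta>0$. No deterministic algorithm with running time $M^{2-\eta}\mathrm{poly}(k,N)$ has approximation factor $1-\frac1e$ for GUM, even on binary matrices.*

Proof. We may assume $\eta<1$ and $n\ge l$. Take $\beta=100l^2$. By making ten copies of each universe element, we may also assume $t\ge10$. Choose a prime $Q\in[\beta d^2,2\beta d^2]$, and identify the universe with a subset of $\mathbb F_Q$. Put $k=\lceil10Q/t\rceil$, so that $k\le Q$ and $k\le20Q/t$.

The users are the pairs $(a,b)\in\mathbb F_Q^2$. The items are the pairs $(j,h)$ with $0\le j<k$ and $1\le h\le n$. An entry is 1 if $a+jb\in S_h$, and 0 otherwise. For a uniformly random user, the $k$ values $a+jb$ are uniform and pairwise independent.

Case 1 (Yes): Let $S_h$ and $S_{h'}$ be the two sets with a large intersection. For each $j$, choose an $l$-itemset consisting of $(j,h)$, $(j,h')$ and other items with first coordinate $j$. The number of indices $j$ with $a+jb\in S_h\cap S_{h'}$ has mean at least 10 and variance at most its mean. By Chebyshev's inequality, it is positive for at least $9/10$ of the users. Thus $f^*\ge1.8N$, and the algorithm returns utility greater than $1.13N$.

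Case 2 (No): Two distinct items both have entry 1 for at most a fraction
$$\max\Big\{\frac t{\beta Q},\ \frac{d^2}{Q^2}\Big\}=\frac t{\beta Q}$$
of the users. Every integer $g\ge0$ satisfies $g\le1+\binom g2$. Hence every summary has
$$f(\mathbb X)\le N+\sum_{X\in\mathbb X}\sum_i\binom{g(r_i,X)}2\le N\Big(1+k\binom l2\frac t{\beta Q}\Big)\le1.1N.$$

The algorithm therefore distinguishes the two cases. Since $k,N=n^{o(1)}$ and $M=n^{1+o(1)}$, the total time is $n^{2-\eta+o(1)}$, a contradiction. □

## 6 CONCLUSION

For nonnegative matrices and $l\ge3$, the factor $1-\frac1e$ for GUM can be attained with $\binom Ml^{\omega/3}$ in place of $\binom Ml$, up to polynomial factors. The reason is that pairs of blocks carry enough information for independent rounding to reach this factor. Under SETH, and allowing polynomial factors in $k$ and $N$, the best deterministic exponent of $M$ is 2 for $l=2$ and lies between 2 and $\omega$ for $l=3$.

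Two questions remain for future work. One is to determine the best exponent for large $l$. The other is to reduce the dependence on $k$ enough to make the method useful on real datasets.
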